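# A SHARP PARAMETER THRESHOLD FOR A TWO-STEP INERTIAL ALGORITHM WITH SAFEGUARDED LINE SEARCH FOR SPLIT FEASIBILITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step inertial algorithm of Wu, Li and Xu for a split feasibility problem and a fixed point problem that have a common solution in a real Hilbert space. We show that all limiting inertial parameters in $[0,1)$ and all limiting relaxation parameters in $(0,1]$ give weak convergence, provided that the weight of the $\kappa$-strict pseudocontraction stays away from zero and below an explicit threshold. Beyond the known parameter range, the line search must use a sufficiently small constant and limit the growth of the step sizes. With these safeguards and constant parameters, the threshold is necessary and sufficient. An example shows that the growth limit cannot be omitted. We also obtain a strongly convergent viscosity version without summability conditions on the inertial terms, and the exact constant parameter range of the inertial forward-backward method for a subdifferential and a cocoercive operator.

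*2020 Mathematics Subject Classification.* 47J25, 47H09, 65K10.

*Key words and phrases.* Split feasibility problem, fixed point, inertial algorithm, line search, sharp threshold.

## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex sets in a real Hilbert space $H$, and $A:H\to H$ is bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point of
$$S=\{x\in C: Ax\in Q\}.$$
Byrne's CQ algorithm [7] solves it by projected gradient steps for the convex function
$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax .$$
Given also a mapping $T:C\to H$ with fixed point set $F(T)$, we seek a point of $\Omega=S\cap F(T)$.

Following the inertial proximal method of Alvarez and Attouch [3], Dong, Cho and Rassias [10] introduced a Mann iteration with two inertial parameters. Wu, Li and Xu [18] combined it with an extragradient step:
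$$\begin{cases}
u_n=x_n+a_n(x_n-x_{n-1}),\\
w_n=x_n+b_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda_n\nabla f(w_n)),\\
z_n=P_C(w_n-\lambda_n\nabla f(y_n)),\\
x_{n+1}=(1-\beta_n)u_n+\beta_nT_nz_n .
\end{cases}\tag{1.1}$$
Here $T_n=\gamma_nI+(1-\gamma_n)T$, the mapping $T$ is a $\kappa$-strict pseudocontraction, and $\lambda_n$ is found by backtracking until
$$\lambda_n\max\{\|\nabla f(z_n)-\nabla f(y_n)\|,\|\nabla f(y_n)-\nabla f(w_n)\|\}\le\mu(\|z_n-y_n\|+\|y_n-w_n\|).\tag{1.2}$$
Their main result [18, Theorem 3.2] gives weak convergence for $\mu<1/3$ and monotone parameter sequences subject to a coupling condition.

To compare results, let $a,b,\beta$ be the limits of $a_n,b_n,\beta_n$, and put
$$\theta=(1-\beta)a+\beta b,\qquad \Lambda=\frac{\beta\,[1+\theta-2b(1-\theta)]}{(1-\theta)^2}.\tag{1.3}$$
Expanding gives
$$(1-\theta)^2(1-\Lambda)=(1-\beta)(1-a)^2-\beta\,[(1-\beta)a(1+a)+\beta b(1+b)].\tag{1.4}$$
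The hypotheses of [18] force $\Lambda<1$ (Remark 3.6). Cortild and Peypouquet [9], extending [13], treated general quasi-nonexpansive families. For constant parameters their condition is exactly $\Lambda<1$, and their numerical tests with rotations indicate that it is nearly tight in that class.

One can go somewhat further by using that $P_C$ is firmly nonexpansive. This property alone cannot take one past $\Lambda=2$, which for $\beta=1$ is the familiar bound $1/3$ on the inertia [3, 4, 12].

Larger inertia is known to be possible for convex minimization [2]. In continuous time, Attouch and Maingé [5] proved weak convergence for
$$\ddot x+\gamma\dot x+\nabla\Psi(x)+Bx=0,$$
where $\Psi$ is convex and $B$ is $\chi$-cocoercive, under the condition $\chi\gamma^2>1$, which does not involve $\Psi$. Related discrete schemes, with a smooth potential and Newton-type damping, appear in [1].

We prove an exact discrete counterpart of this phenomenon for (1.1). For constant parameters with $\gamma_n\equiv\gamma_*\in(\kappa,1)$, and with the line search safeguarded as in (C3) below, the algorithm converges weakly for all consistent problems if and only if
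$$\Lambda\,(1-\gamma_*)\le1-\kappa .\tag{1.5}$$
This condition is already necessary when the SFP is absent. Thus the SFP step imposes no further restriction on $a,b,\beta,\gamma_*$, and $\Lambda$ may be arbitrarily large.

As in [2, 5], our energy contains a function value. It enters through an inequality between consecutive iterates, of the type used in [11]. We also use the auxiliary sequence $t_n$ of Attouch and Cabot [4] and the interpretation of an extragradient step as an inexact proximal step [14].

Section 2 contains the tools. Section 3 proves the convergence theorems. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** Let $\kappa\in[0,1)$. A mapping $T:C\to H$ is a *$\kappa$-strict pseudocontraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$
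It is *$\kappa$-demicontractive* if this holds whenever $y\in F(T)$, that is, if
$$2\langle x-Tx,x-p\rangle\ge(1-\kappa)\|x-Tx\|^2\qquad(x\in C,\ p\in F(T)).\tag{2.1}$$
We call $I-T$ *demiclosed at $0$* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x\in F(T)$.

The fixed point set of a demicontractive mapping is closed and convex, since it consists of the $p\in C$ satisfying (2.1) for all $x\in C$. If $T$ is a $\kappa$-strict pseudocontraction, then $\kappa I+(1-\kappa)T$ is nonexpansive [20]. Hence $I-T$ is demiclosed at $0$ by Browder's principle [6].

**Lemma 2.2** ([6]). *The mappings $P_C$ and $I-P_C$ are firmly nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $x\in H$, $y\in C$.*

Applied to $Q$, this shows that $\nabla f$ is $\|A\|^2$-Lipschitz and that
$$\langle\nabla f(y),y-p\rangle\ge2f(y)\qquad(y\in H,\ p\in S).\tag{2.2}$$

**Lemma 2.3** (Opial; see [6]). *Let $\emptyset\ne Z\subset H$. If $\lim\|x_n-p\|$ exists for each $p\in Z$ and every weak sequential cluster point of $\{x_n\}$ belongs to $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

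**Lemma 2.4** ([19]). *Let $0\le V_{n+1}\le(1-\omega_n)V_n+\omega_n\Delta_n$, where $\omega_n\in[0,1]$, $\sum\omega_n=\infty$ and $\limsup\Delta_n\le0$. Then $V_n\to0$.*

Fix $a,b\in[0,1)$ and $\beta\in(0,1]$. With $\theta,\Lambda$ as in (1.3), set
$$t=\frac{\theta}{1-\theta},\quad c=\beta(1+t),\quad e=t-b,\quad E=e(1+t)(1+2t),\quad \Pi=\Lambda-1 .$$
Then $\Lambda=c(1+2e)$. From $\theta\ge\beta b$ and $1-\theta\ge\beta(1-b)$ we get
$$(c-1)b\le e,\qquad c(1-b)\le1.\tag{2.3}$$
In particular, $c>1$ implies $b>0$ and $e>0$.

A *quadratic form* in several vectors means a linear combination of their inner products. It is positive definite if its coefficient matrix is.

**Lemma 2.5.** *Let $v,r,g\in H$, $v'=\theta v-\beta r$ and $\delta=v'-v$. Then*
$$\begin{aligned}
&c^2\|r\|^2-2c\langle r,g+ev\rangle-c\Lambda\|r-g\|^2+e(1+t)(\|v'\|^2-\|v\|^2)\\
&\qquad=-E\|\delta\|^2-2\Pi\langle g,v+(1+t)\delta\rangle-c\Lambda\|g\|^2 .
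\end{aligned}\tag{2.4}$$
*If $\Lambda\le1$, then*
$$c(c-1)\|r\|^2-2ce\langle r,v\rangle+|e|(1+t)(\|v'\|^2-\|v\|^2)\le0.\tag{2.5}$$

*Proof.* Since $cr=-v-(1+t)\delta$ and $2\langle v,\delta\rangle=\|v'\|^2-\|v\|^2-\|\delta\|^2$, we have
$$2ce\langle r,cr+v\rangle=e(1+t)(\|v'\|^2-\|v\|^2)+E\|\delta\|^2.\tag{2.6}$$
The first three terms of (2.4) add up to $-2ce\langle r,cr+v\rangle+2\Pi\langle cr,g\rangle-c\Lambda\|g\|^2$. This proves (2.4).

Let $\Lambda\le1$. If $e\ge0$, then $c-1\le-2ce$, and (2.5) follows from (2.6). If $e<0$, then $|e|\le(1-c)b$ and $2\beta b\le1+\theta$, so $2|e|\beta/(1+\theta)\le1-c$. The first two terms of (2.5) are therefore at most
$$2c|e|\Big\langle r,v-\frac{\beta r}{1+\theta}\Big\rangle=\frac{2|e|(1+t)}{1+\theta}\langle\theta v-v',v+v'\rangle .$$
It remains to substitute $\theta v-v'=\frac{1+\theta}2(v-v')-\frac{1-\theta}2(v+v')$. ∎

**Lemma 2.6.** *Let $\Lambda>1$. Then $e>0$ and*
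$$\varepsilon_0:=\frac{c\Lambda-\Pi^2(1+e)^2/E}{2(c+\Pi)}>0.\tag{2.7}$$
*For each $\varepsilon\in[0,\varepsilon_0)$ there is $K>0$ such that*
$$\mathcal Q(\delta,g)=E\|\delta\|^2+2\Pi(1+e)\langle\delta,g\rangle+\big(c\Lambda-2(c+\Pi)\varepsilon\big)\|g\|^2-K\Big\|b\delta+\Big(1-\frac\Pi K\Big)g\Big\|^2$$
*is positive definite.*

*Proof.* If $c\le1$, then $\Lambda>1$ gives $e>0$. The case $c>1$ was noted after (2.3).

Put $m=\max\{0,1-1/c\}$. By (2.3), $m\le b$ and $m^2\le mb\le e(1-m)$. Also $0<\Pi/c\le2e+m$. Hence
$$\begin{aligned}
\frac{c\Lambda E-\Pi^2(1+e)^2}{c^2}
&\ge e(1+2e)(1+e+m)(1+2e+2m)-(2e+m)^2(1+e)^2\\
&=e(1-m)-m^2+e^2(1+2m+4em+3m^2)>0,
\end{aligned}$$
which proves (2.7).

Next, $cb\le t$ gives $\Pi b\le t(1+2e)-b=e(1+2t)$. Multiplying by $1+t=1+e+b$, we obtain
$$b\Pi(1+e)\le E-b^2\Pi.$$
Thus the equation $\Pi/K_0=1-b\Pi(1+e)/E$ defines a number $K_0>0$ with $K_0b^2\le E$. In terms of $\hat\delta=\delta+\Pi(1+e)g/E$ and $\eta=2(c+\Pi)(\varepsilon_0-\varepsilon)>0$,
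$$\mathcal Q=E\|\hat\delta\|^2+\eta\|g\|^2-K\Big\|b\hat\delta+\Big(\frac\Pi{K_0}-\frac\Pi K\Big)g\Big\|^2 .$$
Take $K=(1-s)K_0$ with $s\downarrow0$. In the variables $(\hat\delta,g)$, the first diagonal coefficient is at least $Es$, the second is $\eta-O(s^2)$, and the off-diagonal coefficient is $O(s)$. The matrix is therefore positive definite for small $s>0$. ∎

## 3. Algorithms and convergence analysis

In Sections 3.1 and 3.2 we assume that $T:C\to H$ is $\kappa$-demicontractive, that $I-T$ is demiclosed at $0$, and that $\Omega\neq\emptyset$. Every $\kappa$-strict pseudocontraction with $\Omega\ne\emptyset$ qualifies.

### 3.1. Algorithm 1

Choose $x_0,x_1\in H$, $\lambda_0=\gamma>0$, $l\in(0,1)$, $\mu\in(0,\frac12)$ and $\rho\in[1,\infty]$. For $n\ge1$ perform (1.1) with
$$\lambda_n=l^{j_n}\min\{\gamma,\rho\lambda_{n-1}\},\tag{3.1}$$
where $j_n\ge0$ is the first integer for which (1.2) holds.

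For $\rho=\infty$ this is the algorithm of [18]. A link between inertia and step size growth is familiar from accelerated gradient methods; see [17].

Put $\varepsilon=\mu^2/(1-2\mu)^2$. We use the following conditions.

**(C1)** The sequences $\{a_n\},\{b_n\}\subset[0,1)$ converge to $a,b\in[0,1)$, and $\{\beta_n\}\subset(0,1]$ converges to $\beta>0$.

**(C2)** $\{\gamma_n\}\subset(0,1)$, $\limsup\gamma_n<1$, and $\max\{1,\Lambda\}\limsup(1-\gamma_n)<1-\kappa$.

**(C3)** If $\Lambda>1$, then $\varepsilon<\varepsilon_0$ and $\rho<1+c/\Pi$.

By Lemma 2.6, (C2) and (C3) can be met for every choice of $a,b,\beta$. Neither involves $\|A\|$.

**Lemma 3.1.** *The line search terminates, and $\min\{\gamma,\mu l/\|A\|^2\}\le\lambda_n\le\gamma$.*

*Proof.* Every trial step $\lambda$ with $\lambda\|A\|^2\le\mu$ passes (1.2). If $j_n>0$, it follows that $\lambda_n>\mu l/\|A\|^2$. If $j_n=0$, then $\lambda_n\ge\lambda_{n-1}$. Induction finishes the proof. ∎

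**Lemma 3.2.** *Let $g_n=w_n-z_n$, $x\in C$ and $p\in S$. Then*
$$\|z_n-y_n\|+\|y_n-w_n\|\le\|g_n\|/(1-2\mu),\tag{3.2}$$
$$\langle g_n,z_n-x\rangle\ge\lambda_n(f(z_n)-f(x))-\varepsilon\|g_n\|^2,\tag{3.3}$$
$$\langle g_n,z_n-p\rangle\ge\lambda_n(f(z_n)+f(y_n))-\varepsilon\|g_n\|^2,\tag{3.4}$$
$$\|z_n-p\|^2\le\|w_n-p\|^2-(\tfrac12-\mu)\|g_n\|^2-4\lambda_nf(y_n).\tag{3.5}$$

*Proof.* Drop the index and put $X=\|z-y\|$, $Y=\|y-w\|$. Nonexpansiveness of $P_C$ and (1.2) give $X\le\mu(X+Y)$. Since $X+Y\le\|g\|+2X$, we get (3.2).

By Lemma 2.2,
$$\langle g,z-x\rangle\ge\lambda\langle\nabla f(y),z-y\rangle+\lambda\langle\nabla f(y),y-x\rangle.\tag{3.6}$$
By (1.2), convexity of $f$ and (3.2),
$$\lambda\langle\nabla f(y),z-y\rangle\ge\lambda\langle\nabla f(z),z-y\rangle-\mu(X+Y)X\ge\lambda(f(z)-f(y))-\varepsilon\|g\|^2 .$$
Bounding the last term of (3.6) by convexity gives (3.3). Bounding it by (2.2) gives (3.4).

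Finally, Lemma 2.2 applied to $y$, together with (1.2), gives
$$\lambda\langle\nabla f(y),z-y\rangle\ge\langle w-y,z-y\rangle-\mu(X+Y)X.$$
Insert this, (3.6) and (2.2) into $\|z-p\|^2=\|w-p\|^2-\|g\|^2-2\langle g,z-p\rangle$. We obtain
$$\|z-p\|^2\le\|w-p\|^2-X^2-Y^2+2\mu(X+Y)X-4\lambda f(y).$$
Since $X\le Y$, we have $(X+Y)X\le X^2+Y^2$. Together with $\|g\|^2\le2(X^2+Y^2)$, this proves (3.5). ∎

We next define the quantities in the energy. Let
$$v_n=x_n-x_{n-1},\quad h_n=z_n-T_nz_n,\quad r_n=g_n+h_n,\quad q_n=w_n-z_{n-1}-v_n,$$
$$D_n=\|v_n\|^2+\|r_n\|^2+\|g_n\|^2+f(y_n).$$
Under (C1), put $\theta_n=(1-\beta_n)a_n+\beta_nb_n$ and
$$t_n=\sum_{k\ge n}\theta_n\cdots\theta_k,\quad c_n=\beta_n(1+t_{n+1}),\quad e_n=t_n-b_n,\quad \xi_n=x_n+t_nv_n .$$
Then $t_n=\theta_n(1+t_{n+1})$ and $(t_n,c_n,e_n)\to(t,c,e)$. From (1.1),
$$v_{n+1}=\theta_nv_n-\beta_nr_n,\qquad \xi_{n+1}=\xi_n-c_nr_n,\qquad q_{n+1}=b_{n+1}v_{n+1}-b_nv_n+g_n.\tag{3.7}$$
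Since $\sqrt{2f}$ is $\|A\|$-Lipschitz, (3.2) and (3.7) give
$$\|v_{n+1}\|^2+\|q_{n+1}\|^2+\|\xi_{n+1}-x_n\|^2+f(z_n)=O(D_n).\tag{3.8}$$

If $\limsup\gamma_n<1$, we also have
$$D_{n_k}\to0\ \text{ and }\ x_{n_k}\rightharpoonup x^*\quad\Longrightarrow\quad x^*\in\Omega.\tag{3.9}$$
Indeed, $y_{n_k},z_{n_k}\rightharpoonup x^*$ by (3.2). So $x^*\in C$, and $f(x^*)=0$ by weak lower semicontinuity. Moreover, $z_{n_k}-Tz_{n_k}=h_{n_k}/(1-\gamma_{n_k})\to0$, so $x^*\in F(T)$.

**Lemma 3.3.** *Assume (C1)–(C3). There are constants $k_1,\sigma>0$ and $k_2,k_3\ge0$ such that, for every $p\in\Omega$,*
$$V_n=\|\xi_n-p\|^2+k_1\|v_n\|^2+k_2\lambda_{n-1}f(z_{n-1})+k_3\|q_n\|^2$$
*satisfies $V_{n+1}\le V_n-\sigma D_n$ for all large $n$. This estimate concerns a single step: it holds for arbitrary $x_{n-1},x_n\in H$, $z_{n-1}\in C$, and $\lambda_{n-1}$ in the range of Lemma 3.1.*

*Proof.* By (2.1) and (C2), there is $\sigma_0>0$ such that, for large $n$,
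$$2\langle h_n,z_n-p\rangle\ge\frac{1-\kappa}{1-\gamma_n}\|h_n\|^2\ge(\max\{1,\Lambda\}+\sigma_0)\|h_n\|^2.\tag{3.10}$$
Since $\xi_n=w_n+e_nv_n$, (3.7) gives
$$\|\xi_{n+1}-p\|^2-\|\xi_n-p\|^2=c_n^2\|r_n\|^2-2c_n\langle r_n,w_n-p+e_nv_n\rangle.\tag{3.11}$$

*Case 1: $\Lambda\le1$.* Take $k_2=k_3=0$ and $k_1=|e|(1+t)+s$, where $s>0$. By (3.5), (3.10) and Lemma 3.1, there is $\sigma_1>0$ with
$$2\langle r_n,w_n-p\rangle-\|r_n\|^2=\|w_n-p\|^2-\|T_nz_n-p\|^2\ge\sigma_1(\|r_n\|^2+\|g_n\|^2+f(y_n)).$$
Hence
$$\begin{aligned}V_{n+1}-V_n+c_n\sigma_1f(y_n)\le{}&c_n(c_n-1)\|r_n\|^2-2c_ne_n\langle r_n,v_n\rangle\\&+k_1(\|v_{n+1}\|^2-\|v_n\|^2)-c_n\sigma_1(\|r_n\|^2+\|g_n\|^2).\end{aligned}$$
By (3.7), the right side is a quadratic form in $(v_n,r_n,g_n)$ with convergent coefficients. By (2.5) and the convexity bound $\|v'\|^2\le\theta\|v\|^2+(1-\theta)c^2\|r\|^2$, the limiting form is at most
$$s(1-\theta)(c^2\|r\|^2-\|v\|^2)-c\sigma_1(\|r\|^2+\|g\|^2).$$
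This is negative definite for small $s$, and the claim follows.

*Case 2: $\Lambda>1$.* Take $k_1=e(1+t)$, $k_2=2\Pi\rho$ and $k_3=K$, with $K$ from Lemma 2.6. In (3.11) write $w_n-p=(z_n-p)+g_n$, and apply (3.4) and (3.10):
$$\begin{aligned}
\|\xi_{n+1}-p\|^2-\|\xi_n-p\|^2\le{}&c_n^2\|r_n\|^2-2c_n\langle r_n,g_n+e_nv_n\rangle-c_n(\Lambda+\sigma_0)\|r_n-g_n\|^2\\
&+2c_n\varepsilon\|g_n\|^2-2c_n\lambda_n(f(z_n)+f(y_n)).
\end{aligned}\tag{3.12}$$

We have $\lambda_n\le\rho\lambda_{n-1}$, and (C3) gives $\Pi(\rho-1)\le c_n$ for large $n$. Apply (3.3) with $x=z_{n-1}$, noting that $z_n-z_{n-1}=v_n-g_n+q_n$:
$$\begin{aligned}
k_2\big(\lambda_nf(z_n)-\lambda_{n-1}f(z_{n-1})\big)
&\le2c_n\lambda_nf(z_n)+2\Pi\lambda_n(f(z_n)-f(z_{n-1}))\\
&\le2c_n\lambda_nf(z_n)+2\Pi\langle g_n,v_n-g_n+q_n\rangle+2\Pi\varepsilon\|g_n\|^2 .
\end{aligned}\tag{3.13}$$

Add (3.12) and (3.13), and use $2\Pi\langle g_n,q_n\rangle\le K\|q_n\|^2+(\Pi^2/K)\|g_n\|^2$. This yields
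$$V_{n+1}-V_n\le-2c_n\lambda_nf(y_n)+\Phi_n,\tag{3.14}$$
where
$$\begin{aligned}
\Phi_n={}&c_n^2\|r_n\|^2-2c_n\langle r_n,g_n+e_nv_n\rangle-c_n(\Lambda+\sigma_0)\|r_n-g_n\|^2+k_1(\|v_{n+1}\|^2-\|v_n\|^2)\\
&+2\Pi\langle g_n,v_n-g_n\rangle+\big(2(c_n+\Pi)\varepsilon+\Pi^2/K\big)\|g_n\|^2+K\|q_{n+1}\|^2 .
\end{aligned}$$

By (3.7), $\Phi_n$ is a quadratic form in $(v_n,r_n,g_n)$ with convergent coefficients. In the limiting form $\Phi$, the vector $q_{n+1}$ becomes $b\delta+g$, where $\delta=-(1-\theta)(v+cr)$. Using (2.4) and
$$K\|b\delta+g\|^2+\frac{\Pi^2}K\|g\|^2=K\Big\|b\delta+\Big(1-\frac\Pi K\Big)g\Big\|^2+2\Pi\langle g,b\delta+g\rangle,$$
we find
$$\Phi(v,r,g)=-\mathcal Q(\delta,g)-c\sigma_0\|r-g\|^2.\tag{3.15}$$
The map $(v,r,g)\mapsto(\delta,g,r-g)$ is invertible, so $\Phi$ is negative definite by Lemma 2.6. Thus $\Phi_n$ is uniformly negative definite for large $n$. The claim follows from (3.14) and Lemma 3.1. ∎

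**Theorem 3.4.** *Under (C1)–(C3), the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S\cap F(T)$. Moreover,*
$$\sum_n\big(\|x_{n+1}-x_n\|^2+\|z_n-Tz_n\|^2+\|(I-P_Q)Az_n\|^2\big)<\infty .$$

*Proof.* Let $p\in\Omega$. By Lemma 3.3, $\{V_n\}$ converges and $\sum D_n<\infty$. With (3.8) and $\limsup\gamma_n<1$, this gives the stated summability.

Since $k_1>0$, the sequences $\{\xi_n\}$ and $\{v_n\}$ are bounded, and hence so is $\{x_n\}$. As $D_n\to0$, (3.8) gives $V_{n+1}-\|x_n-p\|^2\to0$. Therefore $\lim\|x_n-p\|$ exists. Now apply (3.9) and Lemma 2.3. ∎

**Theorem 3.5.** *Let $a_n\equiv a$ and $b_n\equiv b$ lie in $[0,1)$, let $\beta_n\equiv\beta\in(0,1]$ and $\gamma_n\equiv\gamma_*\in(\kappa,1)$, and assume (C3). Algorithm 1 converges weakly to a point of $\Omega$, for all data satisfying the standing assumptions and all starting points, if and only if*
$$\Lambda(1-\gamma_*)\le1-\kappa.$$
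*If this inequality fails, there is a nonconvergent orbit with $C=Q=H=\mathbb R^2$ and a linear $\kappa$-strict pseudocontraction $T$.*

*Proof. Sufficiency.* By Theorem 3.4, only the case $\Lambda>1$, $\Lambda(1-\gamma_*)=1-\kappa$ remains. Then (3.10) holds with $\sigma_0=0$, and all coefficients in (3.14) equal their limits. By (3.15),
$$V_{n+1}\le V_n-\mathcal Q(v_{n+1}-v_n,g_n)-2c\lambda_nf(y_n).$$
Thus $\{V_n\}$ converges, $\{x_n\}$ is bounded, and $v_{n+1}-v_n$, $g_n$ and $f(y_n)$ tend to zero.

For fixed $k$ it follows that $x_{n+k}-x_n-kv_n\to0$. Hence $\limsup\|v_n\|\le2\sup_j\|x_j\|/k$ for every $k$, so $v_n\to0$. By (3.7), $r_n\to0$ as well. Thus $D_n\to0$, and weak convergence follows as in Theorem 3.4.

*Necessity.* Suppose $\Lambda(1-\gamma_*)>1-\kappa$. We use planar linear maps, as in the numerical tests of [9]. Identify $C=Q=H$ with $\mathbb C$, so that $f=0$ and $z_n=w_n$. Let
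$$G(\zeta)=\frac{\beta((1+b)\zeta-b)}{(\zeta-1)(\zeta-\theta)}=\frac c{\zeta-1}-\frac{\beta e}{\zeta-\theta}.$$
For $|\zeta|=1$, $\zeta\neq1$, we have $\operatorname{Re}\frac1{\zeta-1}=-\frac12$. Hence $-2\operatorname{Re}G(\zeta)\to c+2ce=\Lambda$ as $\zeta\to1$ on the circle. Choose such a $\zeta$ for which $\omega=-1/G(\zeta)$ satisfies
$$2\operatorname{Re}\frac1\omega>\frac{1-\kappa}{1-\gamma_*}.$$
Then $Tx=x-\omega x/(1-\gamma_*)$ is linear, has $F(T)=\{0\}$ and satisfies (2.1). So it is a $\kappa$-strict pseudocontraction. The iteration reads $v_{n+1}=\theta v_n-\beta\omega w_n$, and $x_n=\zeta^n$ is a nonconvergent solution. ∎

**Remark 3.6.** (i) The parameter sequences in [18, Theorem 3.2] are monotone, hence convergent. Passing to the limit in inequality (3.18) of [18] gives, for some $s>0$,
$$(1-\beta)a(1+a)+\beta b(1+b)<\frac{1-\beta}\beta(1-as)\Big(1-\frac as\Big)\le\frac{1-\beta}\beta(1-a)^2 .$$
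By (1.4), $\Lambda<1$. Thus (C3) is void, and Theorem 3.4 with $\rho=\infty$ contains that theorem. The assumption $\limsup\gamma_n<1$ is not stated there, but it is used in deriving formula (3.25) of [18].

(ii) The range $\Lambda<1$ is essentially that of [9], so the main new content lies in $\Lambda>1$. Taking $\kappa=0$ and $\gamma_*=\frac12$ in the necessity proof shows that, for $\Lambda>2$, convergence can fail if $P_C$ is replaced by a general firmly nonexpansive mapping, even with $f=0$ and $T=I$.

(iii) For $\beta=1$ and $a=b\in(0,1)$ one computes $\varepsilon_0=a^2/2$. Conditions (1.5) and (C3) become
$$\frac{1-\gamma_*}{1-\kappa}\le\frac{(1-a)^2}{1-a+2a^2},\qquad\mu<\frac a{\sqrt2+2a},\qquad\rho<\frac{1+a^2}{a(1+a)} .$$

### 3.2. Algorithm 2

We now add a viscosity term [15]. Let $\varphi:H\to H$ be a contraction with constant $\tau<1$. Compute $u_n,w_n,\lambda_n,y_n,z_n$ as in Algorithm 1, and set
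$$\begin{cases}\tilde x_{n+1}=(1-\beta_n)u_n+\beta_nT_nz_n,\\ x_{n+1}=\alpha_n\varphi(u_n)+(1-\alpha_n)\tilde x_{n+1}.\end{cases}$$
For $\beta_n\equiv1$ this is the update in [18, Theorem 3.3]. There, $a_n$ and $b_n$ are clipped during the run so that the inertial terms are summable. The next theorem uses (C1)–(C3) in place of this clipping.

**Theorem 3.7.** *Assume (C1)–(C3), and let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then Algorithm 2 converges strongly to the unique point $p$ with $p=P_\Omega\varphi(p)$.*

*Proof.* Define $V_n$ and $D_n$ as before. Put $X_n=\|x_n-p\|$, $s_n=(1+t_{n+1})\alpha_n$ and
$$d_n=\varphi(u_n)-\tilde x_{n+1}=\varphi(x_n)-x_n+O(\sqrt{D_n}).$$
Lemma 3.3 and (3.8) apply with $\tilde x_{n+1}$ in place of $x_{n+1}$. Passing to $x_{n+1}$ adds $s_nd_n$ to $\xi_{n+1}$, $\alpha_nd_n$ to $v_{n+1}$, and $b_{n+1}\alpha_nd_n$ to $q_{n+1}$.

Since $\|\varphi(x_n)-x_n\|=O(1+X_n)$, expanding the squares gives
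$$V_{n+1}\le V_n-\sigma D_n+2s_n\langle\varphi(x_n)-x_n,x_n-p\rangle+O\big(\alpha_n(1+X_n)\sqrt{D_n}+\alpha_nD_n+\alpha_n^2(1+X_n)^2\big).$$
The error term is $o(1)D_n+o(s_n)(1+X_n^2)$, because
$$2\alpha_n(1+X_n)\sqrt{D_n}\le\alpha_n^{1/2}D_n+\alpha_n^{3/2}(1+X_n)^2.$$
We also have
$$\langle\varphi(x_n)-x_n,x_n-p\rangle\le-(1-\tau)X_n^2+\langle\varphi(p)-p,x_n-p\rangle,$$
and $V_{n+1}\le M(X_n^2+D_n+\alpha_n^2)$ for some constant $M$. With $\nu=(1-\tau)/(2M)$, it follows that for large $n$
$$(1+\nu s_n)V_{n+1}\le V_n+s_n(\Delta_n+o(1)),\tag{3.16}$$
where
$$\Delta_n=2\langle\varphi(p)-p,x_n-p\rangle-(1-\tau)X_n^2-\frac{\sigma D_n}{2s_n}.$$

Suppose that $\Delta_{n_k}\ge\eta>0$ along a subsequence. Then $\{X_{n_k}\}$ is bounded and $D_{n_k}=O(s_{n_k})\to0$. By (3.9), a further subsequence of $\{x_{n_k}\}$ converges weakly to some $x^*\in\Omega$. Lemma 2.2 then gives $\eta\le2\langle\varphi(p)-p,x^*-p\rangle\le0$, a contradiction.

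Thus $\limsup\Delta_n\le0$. Lemma 2.4, applied to (3.16) with $\omega_n=\nu s_n/(1+\nu s_n)$, yields $V_n\to0$. Hence $\xi_n\to p$ and $v_n\to0$, so $x_n\to p$. ∎

### 3.3. The inertial forward-backward method

Let $\Psi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $B:H\to H$ be $\chi$-cocoercive with $\chi>0$, that is, $\langle Bx-By,x-y\rangle\ge\chi\|Bx-By\|^2$. Suppose that $Z=(\partial\Psi+B)^{-1}(0)\ne\emptyset$, and consider
$$w_n=x_n+a(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\lambda\Psi}(w_n-\lambda Bw_n).\tag{3.17}$$
Lorenz and Pock [12] allow any maximal monotone operator in place of $\partial\Psi$. Their a priori condition is $\lambda/(2\chi)<(1-3a)/(1-a)^2$, which requires $a<1/3$. For a subdifferential, identity (2.4) gives the exact range.

**Theorem 3.8.** *Let $a\in(0,1)$ and $\lambda,\chi>0$. The iteration (3.17) converges weakly to a point of $Z$, for all such $H,\Psi,B$ and all starting points, if and only if*
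$$\frac\lambda{2\chi}\le\frac{(1-a)^2}{1-a+2a^2}.$$

*Proof.* Take $b=a$ and $\beta=1$. Then $\Lambda>1$, and the condition reads $\lambda\Lambda\le2\chi$. Assume it holds, fix $p\in Z$, and put
$$\psi(x)=\lambda\big(\Psi(x)-\Psi(p)+\langle Bp,x-p\rangle\big)\ge0,$$
$$r_n=w_n-x_{n+1},\qquad h_n=\lambda(Bw_n-Bp),\qquad g_n=r_n-h_n\in\partial\psi(x_{n+1}).$$
Cocoercivity and $\langle g_n,x_{n+1}-p\rangle\ge\psi(x_{n+1})\ge0$ give
$$2\langle r_n,w_n-p\rangle\ge\Lambda\|r_n-g_n\|^2+2\langle r_n,g_n\rangle.$$
Also $\psi(x_{n+1})-\psi(x_n)\le\langle g_n,v_{n+1}\rangle$.

For $n\ge2$ let $V_n=\|\xi_n-p\|^2+e(1+t)\|v_n\|^2+2\Pi\psi(x_n)$ and $\delta_n=v_{n+1}-v_n$. Since $v_{n+1}=av_n-r_n$, identities (3.11) and (2.4) apply and yield
$$V_{n+1}-V_n\le-\big(E\|\delta_n\|^2+2\Pi t\langle\delta_n,g_n\rangle+c\Lambda\|g_n\|^2\big).$$
The form in parentheses is positive definite by (2.7), because $t<1+e$. As in Theorem 3.5, $\{x_n\}$ is bounded and $v_n,r_n,g_n\to0$. Consequently $Bw_n\to Bp$, $\psi(x_n)\to0$, and $\lim\|x_n-p\|$ exists.

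If $x_{n_k}\rightharpoonup x^*$, then $\psi(x^*)=0$, so $-Bp\in\partial\Psi(x^*)$. Moreover,
$$\chi\|Bw_{n_k}-Bx^*\|^2\le\langle Bw_{n_k}-Bx^*,w_{n_k}-x^*\rangle\to0,$$
so $Bx^*=Bp$. Thus $x^*\in Z$, and Lemma 2.3 applies.

If $\lambda\Lambda>2\chi$, choose $\zeta,\omega$ as in Theorem 3.5 with $\operatorname{Re}(1/\omega)>\chi/\lambda$. Then $Bx=\omega x/\lambda$ is $\chi$-cocoercive, and for $\Psi=0$ the sequence $x_n=\zeta^n$ is a nonconvergent orbit. ∎

## 4. Examples

Both examples are verified analytically. The first shows that the enlarged range can improve the order of the linear convergence rate.

**Example 4.1.** Let $H=C=\mathbb R^3$, $Q=\{0\}$, $A=\operatorname{diag}(1,\sqrt d,0)$ and $T=\operatorname{diag}(1,1,-1)$, where $d>0$ is small. Take $\kappa=0$, $\gamma=\mu=\frac15$ and $\rho=1$, so that $\lambda_n\equiv\gamma$. Put $\omega=\gamma d(1-\gamma d)$. For constant parameters, the three coordinates have the characteristic polynomials
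$$(\zeta-1)(\zeta-\theta)+\omega'\beta((1+b)\zeta-b),\qquad\omega'\in\{\tfrac4{25},\ \omega,\ 2(1-\gamma_*)\}.$$

Suppose first that $\Lambda\le2$. Then $c\le2$ and $c(1+t)\le4$. The polynomial with $\omega'=\omega$ is positive at $1$. At $1-2c\omega$ it is at most $\beta\omega(4c(1+t)\omega-1)$, which is negative for $\omega<1/16$. So the spectral radius exceeds $1-4\omega$.

Now take $\beta=1$, $1-\gamma_*=\omega/2$, and Nesterov's value $a=b=(1-\sqrt\omega)/(1+\sqrt\omega)$ [16]. By Remark 3.6(iii), conditions (C1)–(C3) hold for small $d$. All three discriminants are nonpositive, so the roots have modulus $\sqrt{a(1-\omega')}\le1-\sqrt\omega$.

The second example shows that the limit on step size growth cannot be dropped.

**Example 4.2.** Fix $\mu\in(0,\frac14]$ and $0<k\le\min\{\mu/2,1/20\}$. Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $T=I$, and
$$A=\sqrt k\begin{pmatrix}1&M\\1&-M\end{pmatrix},\qquad Q=\{0\}\times[-\sqrt k,\sqrt k].$$
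Take $\gamma=1$, $\rho=\infty$, $\beta_n\equiv1$ and $a_n=b_n\equiv a$. We choose $M$, $a$ and $l$ so that Algorithm 1 has a nonconstant periodic orbit.

*The line search.* Orbits starting in $C$ stay in $C$, which we identify with $\mathbb R$. With $P=P_{[-1,1]}$ and $F(x)=k(2x-Px)$, we have $\nabla f(x)=(F(x),kMPx)$. Put $W=(1-k)/(1-2k)$ and $W'=W-k/12$.

If $w\ge W$, the trial step $1$ gives $w\ge z\ge y\ge1$. It is accepted because $2k\le\mu$, and
$$z=w-J(w),\qquad J(w)=k(1-2k)(2w-1).$$
For $0<|w|\le W'$, the same trial step gives $|z-y|+|y-w|\le|w|$, while $|Py-Pw|/|w|$ has a positive lower bound independent of $M$. Fix $M$ so large that this step is rejected for all such $w$. If $l\|A\|^2\le\mu$, we then have $z=w-lF(w-lF(w))$ for $|w|\le W'$.

*A limiting orbit.* Let $\Theta_l(x_1,v_1)=-(x_{N+1},v_{N+1})$, where we formally apply one step with $z=w-J(w)$ and then $N-1$ steps of size $l$. The map $\Theta_0$ is affine. Its fixed points correspond bijectively to the solutions $X=w_1$ of
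$$2X=J(X)\Big(1+\frac{a+\dots+a^N}{1+a^N}\Big).\tag{4.1}$$
Along the corresponding orbit,
$$w_j=X-J(X)\Big(1+\frac{a+\dots+a^{j-1}}{1+a^N}\Big)\qquad(2\le j\le N+1).$$

Take $X=W+k/4$. Then $J(X)\ge k$ and $R:=2X/J(X)\ge1/k\ge20$. Let $N$ be the least integer exceeding $2(R-1)$. The factor in parentheses in (4.1) exceeds $R$ at $a=1$. At $a=2^{-1/N}$ it is at most $1+N/(3\ln2)<R$. Hence (4.1) holds for some $a\in(2^{-1/N},1)$. For this $a$,
$$w_1>W,\qquad W'>w_2>\dots>w_N>-X+k/3=-W'.\tag{4.2}$$

*Persistence.* Equation (4.1) is affine in $X$ and is not satisfied by $0$. So $\Theta_0$ has exactly one fixed point, and $I-\Theta_0$ is invertible. As $l\downarrow0$, the continuous maps $\Theta_l$ converge to $\Theta_0$ uniformly on bounded sets. By Brouwer's theorem, they have fixed points tending to that of $\Theta_0$.

For small $l$ we still have $w_1>W$ and $|w_j|<W'$ for $2\le j\le N$, by (4.2). The formal steps are therefore those chosen by the line search. By odd symmetry, we obtain a $2N$-periodic orbit with $w_{N+1}=-w_1\ne0$.

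Finally, $a\to1$ as $k\to0$. Thus for small $k$, and $\gamma_*$ close to $1$, every hypothesis of Theorem 3.4 holds except the bound on $\rho$.

## 5. Conclusion

With the safeguarded line search, the two-step inertial algorithm admits all inertial parameters in $[0,1)$ and all relaxation parameters in $(0,1]$. For constant parameters with $\gamma_*\in(\kappa,1)$, condition (1.5) describes exactly when it converges weakly for all consistent problems. Its strict form suffices for convergent parameter sequences, and gives strong convergence of the viscosity version. Some limit on step size growth is needed in general, but we do not claim that the particular bounds on $\mu$ and $\rho$ in (C3) are optimal.
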